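# PDCL: Finding Long-Running Nested Loops in Linear Horn Clauses with Polynomially Many Accelerations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acceleration lets solvers for *Constrained Horn Clauses* (CHCs) skip arbitrarily many iterations of a loop. The loops themselves are chosen by heuristics or by enumeration. We show how to find them with polynomial overhead. Suppose that the traces of a linear CHC problem are covered by an unknown program scheme of size $s$ that branches only outside of loops and runs every loop at least six times. Our procedure, *Parsing Driven Clause Learning (PDCL)*, then decides satisfiability with $O(s^3)$ calls to an SMT oracle and $O(s^6)$ calls to an exact acceleration oracle, for any nesting depth and any length of the traces. For counter systems covered by a flat scheme, a variant runs in time polynomial in $s$ and the input size, using only an NP oracle. Some lower bound on the iteration counts is needed: if loops may run just once, then even for one explicit trace, no efficient algorithm finds accelerated refutations within a polynomial of the optimal size, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

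## 1 Introduction

Many program verifiers reduce safety to the satisfiability of *Constrained Horn Clauses* (CHCs). Resolution proofs for such clauses can be as long as the executions of the program. *Acceleration techniques* shorten them by replacing a loop with its transitive closure. The calculus ADCL of Frohn and Giesl [10] does so during the proof search. It also accelerates loops that contain learned clauses, and can thus handle nested loops.

The hard part is to decide *what* to accelerate. The relevant loops are patterns in the executions and need not be visible in the clauses. There are exponentially many candidates of size $s$, and the body of a candidate may be exponentially long. This difficulty remains with perfect oracles for SMT and acceleration, which is the setting in which ADCL was analyzed.

**Example 1.** Consider the following CHCs over the integers.

$$
\begin{aligned}
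\top&\implies \mathsf{Inv}(0,0)\\
\mathsf{Inv}(I,J)\land I<J&\implies \mathsf{Inv}(I+1,J) &&(a)\\
\mathsf{Inv}(I,J)\land I=J&\implies \mathsf{Inv}(0,J+1) &&(b)\\
\mathsf{Inv}(I,J)\land J=10^9&\implies\bot
\end{aligned}
$$

The rules apply in the order $b\,ab\,a^2b\,a^3b\cdots$, and the query is reached after about $5\cdot10^{17}$ steps. No two iterations of the outer loop are equal. Still, every trace is a prefix of a word that matches the short expression

$$b\;ab\;a^2b\;a^3b\;a^4b\;a^5b\;(a^{\ge6}b)^{\ge6}.$$

In this paper, we show that a solver needs only polynomially many oracle calls whenever such an expression *exists*. More generally, we consider *schemes*. They may share subexpressions, nest loops to any depth, and branch outside of loops. A loop may run a different number of times whenever it is entered, but always at least six times. Fixed smaller counts, and arbitrary counts of outermost loops, can be expressed by unrolling. We prove the following results for linear CHCs.

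- If a scheme of size $s$ covers all traces, then our procedure PDCL decides satisfiability with $O(s^3)$ SMT calls and $O(s^6)$ exact accelerations (Thm. 13). It needs neither the scheme nor $s$. For satisfiable problems, it yields the least model.
- For counter systems covered by a flat scheme of size $s$, no acceleration oracle is needed. A variant of PDCL runs in time polynomial in $s$ and the input size with an NP oracle, even if loop bodies are exponentially long (Thm. 17).
- If loops may run just once, then approximating the smallest accelerated refutation within any polynomial is NP-hard under randomized reductions (Thm. 16).

The idea is to parse traces by a fixed local rule that forgets how often a symbol is repeated. On the traces of a scheme, this rule produces polynomially many different symbols, apart from a few exceptions per trace. PDCL learns one clause for each symbol that it meets.

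Sect. 2 fixes the setting, and Sect. 3 presents PDCL and its properties. Sect. 4 treats counter systems, and Sect. 5 discusses related work. Complete proofs are in the appendix.

## 2 Preliminaries

A *factor* of a word is a contiguous part of it. A *run* is a maximal non-empty factor that repeats a single symbol. Logarithms have base 2.

***Constrained Horn Clauses.*** A *CHC problem* $\Phi$ is a finite set of *facts* $\psi\implies\mathsf{Inv}(\vec Y)$, *rules* $\mathsf{Inv}(\vec X)\land\psi\implies\mathsf{Inv}(\vec Y)$, and *queries* $\mathsf{Inv}(\vec X)\land\psi\implies\bot$. Here, $\psi$ is a quantifier-free formula of a background theory. So all our CHCs are linear. One predicate suffices, as predicate names can be stored in an additional argument. We assume that the conditions of rules are conjunctions of literals, which can be achieved via syntactic implicants [10].

We use the set $\Sigma$ of rules as an alphabet. *States* are tuples of values for the arguments of $\mathsf{Inv}$. Facts define *initial* states, queries define *error* states, and rules define relations on states. A word denotes the composition of its relations, and a language denotes the union over its words. A *trace* is a word that leads from an initial state to some state. The problem is unsatisfiable iff an error state is reachable. Otherwise, the reachable states form its least model.

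***Acceleration Techniques.*** The resolvent $\mathsf{res}(\varphi_1,\dots,\varphi_k)$ of conjunctive rules denotes their composition. As in [10], we assume an oracle $\mathsf{accel}$ that maps a conjunctive rule to a conjunctive rule for its transitive closure, possibly over a richer theory. We also assume an SMT oracle that returns models. For PDCL, we count oracle calls and resolution steps, and we do not bound the sizes of learned clauses. These sizes are accounted for in Sect. 4.

***Schemes*** are the descriptions that our procedure competes with.

**Definition 2 (Nests and Schemes).** Consider a list of definitions $e_1,\dots,e_r$, where each $e_i$ is a letter from $\Sigma$, a concatenation $e_je_k$, or a *loop* $e_j^{\ge6}$, with $j,k<i$. We call the $e_i$ *nests* and $r$ their *size*. Their languages are defined as usual, with $L(e^{\ge6})=\bigcup_{k\ge6}L(e)^k$. The *base word* $\bar e$ results from running every loop of $e$ exactly six times.

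A *scheme* consists of such a list and an acyclic directed graph whose edges are labeled with nests or $\varepsilon$. Its *size* $s$ is the number of definitions and edges. It *covers* $\Phi$ if every trace is a factor of a word in the concatenation of the languages along some path.

We write $\ell$ for the maximal length of a base word. Note that $\ell\le6^s$.

## 3 Parsing Driven Clause Learning

Sect. 3.1 introduces the parsing of traces, Sect. 3.2 presents the procedure, and Sect. 3.3 analyzes it.

### 3.1 Blocks and Symbols

We use a one-sided variant of *locally consistent parsing* [7,16]. In contrast to the parsings used for compression, ours discards the lengths of runs.

**Definition 3 (Cuts, Blocks, and Symbols).** Let $v$ be a word over a totally ordered alphabet. A position of $v$ is a *cut* if it starts a run of a symbol $z$ and the two preceding runs have symbols $x,y$ with $x<y>z$.

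Two consecutive cuts $c<c'$ give the *block* $\langle v_c;\,y_1\cdots y_k\rangle$, where $y_1\cdots y_k$ results from $v_{c+1}\cdots v_{c'}$ by shortening each run to length one. Let $\mathsf{blocks}(v)$ be the sequence of all blocks of $v$. Blocks are ordered lexicographically.

Fix any total order on $\Sigma$. For $w\in\Sigma^*$, let
$$w^{(0)}=w\qquad\text{and}\qquad w^{(j+1)}=\mathsf{blocks}(w^{(j)}).$$
The *symbols of level $j$* are the letters of the words $w^{(j)}$.

So the prefix up to the first cut and the suffix after the last cut yield no block.

**Example 4.** Let $a<b$ in Ex. 1. The trace $w=b\,ab\,aab\,aaab\,a$ has cuts at positions 4, 7, and 11. Both blocks equal $X=\langle a;\,aba\rangle$, so $w^{(1)}=XX$. The outer loop has become a run.

The parsing behaves well under both operations that build nests.

**Lemma 5 (Concatenation).** For all $u,v\in\Sigma^*$ and all $j$, we have $(uv)^{(j)}=u^{(j)}\,m\,v^{(j)}$ for some word $m$ with $|m|\le4$.

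**Lemma 6 (Pumping).** For all $u,v,z\in\Sigma^*$, all $k\ge6$, and all $j$, the words $(uv^kz)^{(j)}$ and $(uv^6z)^{(j)}$ contain the same symbols.

Next, we turn symbols into clauses. For $X=\langle x;\,y_1\cdots y_k\rangle$, we call $x$ the *context* and $x,y_1,\dots,y_k$ the *parts* of $X$, and we let $\mathsf{last}(X)=y_k$. A symbol is *cyclic* if it has level 0 or its context is $\mathsf{last}(X)$.

**Definition 7 (Languages and Clauses of Symbols).** For $a\in\Sigma$, let $L(a)=\{a\}$ and $\varphi_a=a$. For $X=\langle x;\,y_1\cdots y_k\rangle$, let

$$L(X)=L^\circ(y_1)\cdots L^\circ(y_{k-1})\,L(y_k),\qquad \varphi_X=\mathsf{res}(\varphi^\circ_{y_1},\dots,\varphi^\circ_{y_{k-1}},\varphi_{y_k}).$$

If $y$ is cyclic, then $L^\circ(y)=L(y)^+$ and $\varphi^\circ_y=\mathsf{accel}(\varphi_y)$. Otherwise, $L^\circ(y)=L(y)$ and $\varphi^\circ_y=\varphi_y$.

By induction, $\varphi_X$ is conjunctive and denotes the same relation as $L(X)$. In Ex. 4, $X$ is cyclic and $L(X)=a^+b^+a$.

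### 3.2 The PDCL Procedure

PDCL never sees a trace explicitly. It only sees sequences of learned clauses. Hence, it needs a parser that can consume a whole symbol at once.

**Definition 8 (Tails and Feeding).** The $j$-th *tail* of $w$ is the suffix of $w^{(j)}$ that starts at its last cut, with this cut *marked*. If there is no cut, it is all of $w^{(j)}$. In both cases, runs longer than two are shortened to length two.

*Feeding* a symbol $X$ of level $j$ to the tails is *allowed* if $j=0$, or if the tails $j-1,\dots,0$ are the single marked symbols $x,\mathsf{last}(x),\mathsf{last}^2(x),\dots$, where $x$ is the context of $X$. Feeding replaces these tails by the marked symbols $\mathsf{last}(X),\mathsf{last}^2(X),\dots$ and then appends $X$ to tail $j$ as follows.

- If the new position is not a cut of the tail, then the last run is shortened to length two if necessary.
- If it is a cut, then the tail becomes the marked symbol $X$. If the old tail had a mark, then the block between that mark and the new cut is *emitted* and appended to tail $j+1$ in the same way.

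PDCL maintains a finite set $C$ of *learned* symbols, which contains all parts of its elements.

**Definition 9 (Normal Sequences).** An *item* is a *new letter* $a\in\Sigma\setminus C$, a symbol $X\in C$, or an expression $X^{\ge2}$ for a cyclic $X\in C$. The latter has the language $L(X)L(X)^+$ and the clause $\mathsf{res}(\varphi_X,\varphi^\circ_X)$.

A sequence $\alpha$ of items is *evaluated* by feeding its symbols to empty tails, where $X^{\ge2}$ feeds $X$ twice. It is *normal* if

1. all feeds are allowed,
2. no emitted block belongs to $C$, and
3. no two neighboring items have the same symbol from $C$.

Let $\mathsf{out}(\alpha)$ consist of the new letters and the emitted blocks. The sequence is *feasible* if the concatenation $L(\alpha)$ of its languages contains a trace.

**Definition 10 (PDCL).** Start with $C=\varnothing$. In round $n=1,2,\dots$, do the following.

1. If a sequence of fewer than $n$ items leads from an initial state to an error state, return $\mathsf{unsat}$.
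2. If there is no feasible normal sequence of $n$ items, return $\mathsf{sat}$.
3. Otherwise, take any such sequence $\alpha$, add $\mathsf{out}(\alpha)$ to $C$, and compute the clauses of the new symbols.

Steps 1 and 2 take one SMT call each, and the model from Step 2 provides $\alpha$. As in bounded model checking, the formula has one copy of the state variables per position, and propositional variables select the item that is used there. Evaluation performs at most $2n$ feeds. Each emitted block consumes at least two fed or emitted symbols, so there are at most $2n$ emissions. Hence, if symbols are stored with shared parts, normality is expressed by a propositional circuit of size polynomial in $n$, $|\Sigma|$, and the size of $C$.

**Example 11.** On Ex. 1, PDCL learns $b$ and $a$ in the first two rounds. In round 6, it finds a sequence like $[b,a,b,a^{\ge2},b,a]$, which emits the symbol $X$ from Ex. 4. In round 7, it returns $\mathsf{unsat}$ due to $[b,a,b,a,X^{\ge2}]$.

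Now change the condition of the query to $I>J$. Then $[b,a,b,a,X^{\ge2},a^{\ge2},b]$ is a longest feasible normal sequence, since another $a$ would emit $X\in C$. So PDCL returns $\mathsf{sat}$ in round 8.

### 3.3 Properties of PDCL

The answers of PDCL are correct on all inputs, whether or not they are covered by a scheme.

**Theorem 12 (Soundness and Refutational Completeness).** PDCL returns $\mathsf{unsat}$ iff $\Phi$ is unsatisfiable. If it returns $\mathsf{sat}$ in round $n$, then the states reachable with fewer than $n$ items form the least model of $\Phi$.

The following theorem is our main result.

**Theorem 13 (Polynomial Bound).** If $\Phi$ is covered by a scheme of size $s$, then every execution of PDCL stops within $O(s^2\log(s\ell))\subseteq O(s^3)$ rounds. Thus, it performs $O(s^3)$ SMT calls and $O(s^6)$ resolution and acceleration steps.

*Proof (Sketch).* Let $G$ be the set of symbols that occur when parsing the base words. By Lemma 5, $G$ has $O(s)$ elements per level. By Lemma 6, changing iteration counts creates no further symbols. So in the parsing of a trace, only $O(s)$ positions per level carry symbols outside of $G$. A normal sequence that reveals no new element of $G$ therefore has length $O(s^2\log(s\ell))$. Once $n$ exceeds this bound, each round learns an element of $G$. ∎

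A finite automaton is *flat* if each state lies on at most one simple cycle.

**Corollary 14.**

(a) If all traces are factors of words accepted by a flat automaton with $t$ states and transitions, then PDCL stops within $O(t^2\log t)$ rounds.

(b) If all traces are prefixes of one word of length $m$ that has at most $\delta k$ different factors of each length $k\ge1$, then PDCL stops within $O(\delta^2\log^3m)$ rounds.

Part (b) also applies to traces without any loop. For example, prefixes of the square-free sequence that is used in [10] to prove non-termination of ADCL have $\delta=O(1)$.

ADCL itself satisfies no bound in terms of $s$.

**Example 15.** Take the fact $\mathsf{Inv}(2,0)$, the query $\mathsf{Inv}(P,m)\implies\bot$ for a constant $m$, and the rules

$$
\begin{aligned}
\mathsf{Inv}(2,I)&\implies\mathsf{Inv}(0,I)&&(c)\\
\mathsf{Inv}(0,I)&\implies\mathsf{Inv}(1,I+1)&&(a)\\
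\mathsf{Inv}(1,I)&\implies\mathsf{Inv}(0,I+1)&&(b)
\end{aligned}
$$

The nest $c(ab)^{\ge6}$ covers all traces, so PDCL needs $O(1)$ rounds. With a reasonable strategy in the sense of [10], ADCL must accelerate $ca$ before its next step, then $cab$, then $caba$, and so on. None of these clauses can be applied twice, and none is redundant. So its derivation is forced and increases $I$ by one at a time, which takes at least $m$ steps.

Finally, we ask whether the lower bound on the iteration counts can be dropped. A *plus-nest* is defined like a nest, but with loops $e^+$. Plus-nests are the shapes of proofs by resolution and acceleration.

To see this, let $w$ be a non-empty word over $\{1,\dots,\sigma\}$. Let $\Phi_w$ have the rules $\mathsf{Inv}(I)\land I=\sigma J+a\land J\ge0\implies\mathsf{Inv}(J)$ for $1\le a\le\sigma$, the initial state $\sum_iw_i\sigma^{i-1}$, and the error state $0$. Only $w$ leads from the former to the latter. So a refutation of $\Phi_w$ with $t$ clauses gives a plus-nest of size at most $t$ that contains $w$, by erasing the fact and the query. Conversely, such a plus-nest of size $t$ gives a refutation with $t+4$ clauses.

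**Theorem 16 (Necessity of a Threshold).** Consider algorithms that receive a word $w$ over an arbitrary alphabet and output a plus-nest whose language contains $w$.

(a) There is a polynomial-time algorithm whose output has size $O(s^3)$, where $s$ is the size of a smallest *nest* containing $w$.

(b) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no polynomial-time algorithm whose output has size polynomial in the size of a smallest *plus-nest* containing $w$.

*Proof (Sketch).* For (a), parse $w$. For (b), observe that an occurrence of $abc$ can have a loop around $ab$ or around $bc$, but not both. With this conflict, a loop body encodes an independent set of a graph. We let $w$ request random vertices. A coloring with few colors gives a small plus-nest. If all independent sets are small, then a small plus-nest must jump backward so often that it cannot match $w$. ∎

## 4 Implementing PDCL for Counter Systems

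Nested acceleration quickly leaves decidable theories. We now consider a case in which every step is effective.

A *counter system* is a CHC problem over linear integer arithmetic whose rules have the form $\mathsf{Inv}(\vec X)\land A\vec X\ge\vec b\implies\mathsf{Inv}(\vec X+\vec d)$, with all numbers in binary. This includes Petri nets and counter machines with zero tests. A scheme is *flat* if no loop is an operand of another definition. Due to sharing, its loop bodies may still be exponentially long.

**Keeping Run Lengths.** We change the parsing such that blocks and tails keep the exact lengths of runs. Blocks are stored and ordered by their contexts and run-length encodings. Then each symbol $X$ denotes a single word, whose acceleration is linear. The items for $X\in C$ become $X^N$ with an integer $N\ge1$, where $N=1$ unless $X$ is cyclic. Such an item feeds $X$ exactly $N$ times, and the SMT solver chooses $N$.

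**Bounding the Coefficients.** Large values of $N$ could inflate the numbers in learned clauses from round to round. So in round $n$, we only learn the *small* elements of $\mathsf{out}(\alpha)$. A symbol is small if its word has length at most $2^n$ and all its parts are small.

**Theorem 17 (Counter Systems).** Let $\Phi$ be a counter system that is covered by a flat scheme of size $s$. Given only $\Phi$, the modified procedure decides satisfiability in time polynomial in $s+|\Phi|$ with an NP oracle. If $\Phi$ is satisfiable, it also outputs an existential Presburger formula for the least model.

## 5 Related Work and Conclusion

We presented PDCL, which selects loops for acceleration by parsing. Its number of oracle calls is polynomial in the size of the smallest scheme that covers the input.

**Related Work.** The closest works are ADCL [10] and Accelerated Bounded Model Checking (ABMC) [11]. From [10], we take the oracle model and the view of learned clauses as regular languages. The outer loop of PDCL follows ABMC. Normality plays the role of ABMC's blocking clauses and of the trace automata in [14]. Unlike ADCL, PDCL also learns plain resolvents, and it needs no redundancy oracle. Transitive Relation Learning [12] and Transition Power Abstraction [3] use approximations, so they are not tied to the structure of traces. To our knowledge, no bound like Thm. 13 is known for any of these methods.

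Flat acceleration [2] enumerates cycles and terminates on all flattable systems. Flattability only requires *one* trace of the right shape per reachable state. Our hypothesis concerns *all* traces, as in trace bounded systems [6], but it permits nested loops. Finkel and Leroux [9] merge the cycles of length $k$ into polynomially many accelerations for a fixed system. In Thm. 17, the system is part of the input, and $k$ can be exponential in $s$. NP upper bounds for flat systems such as [4] assume that the flat structure is given.

Our parsing is adapted from Mehlhorn, Sundar, and Uhrig [16]. Lemma 5 and the counting of symbols per level are variants of known arguments, see Christiansen et al. [7]. Lemma 6 says that our variant respects the identity $x^6=x^7$. That such identities become tractable for large exponents is known from Burnside semigroups [15]. Brāzma and Čerāns [5] reconstruct certain unambiguous regular expressions from one sufficiently long explicit example. PDCL has no explicit examples and does not require unambiguity. Thm. 16 (b) is in the spirit of the hardness of automating resolution [1] and of approximating minimal consistent automata [17]. The latter also starts from coloring problems.

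**Conclusion.** Our results are theoretical, and we have not implemented PDCL. They give no bound for problems without a small scheme, such as those whose loops branch freely. It remains open whether the thresholds $2,\dots,5$ behave like $1$ or like $6$.

## A Additional Definitions

**Definition 18 (Forest).** The *nodes* of level $j$ in the *forest* of $w$ are the positions of $w^{(j)}$, labeled with their symbols. The node for the block between the cuts $c<c'$ has the *children* $c+1,\dots,c'$. A node *spans* the factor of $w$ that consists of the leaves below it.

Splitting $w^{(j)}$ after each cut yields its *segments*. Apart from the first and possibly the last one, whose nodes have no parent, each segment consists of the children of one node.

By induction on the level, consecutive nodes of a level span adjacent factors. Whether a position is a cut does not depend on later positions. So the forest of a prefix of $w$ consists of those nodes whose spans end within the prefix.

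## B Auxiliary Lemmas

**Lemma 19 (Cuts).**

(a) Two neighboring runs cannot both start with a cut. Hence, the children of a block form at least two runs, and $|\mathsf{blocks}(v)|\le|v|/2$.

(b) Let $v$ be a factor of $v'$. The cuts of $v'$ within $v$ are the cuts of $v$, plus possibly the first position of the first or second run of $v$. If $v$ starts at a cut of $v'$, then this cut is the only additional one.

*Proof.* If run $i$ starts with a cut, then its symbol is smaller than that of run $i-1$. A cut at run $i+1$ requires the opposite, which gives (a). From the third run of $v$ on, the two preceding runs have the same symbols in $v$ and in $v'$. This gives the first claim of (b), and the second one follows with (a). ∎

**Lemma 20 (Replay).** Let $X$ be a symbol and $w,u\in\Sigma^*$. The following are equivalent.

(i) Feeding $X$ to the tails of $w$ is allowed, and $u\in L(X)$.

(ii) The forest of $wu$ has a node with label $X$ that spans exactly the suffix $u$.

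In this case, feeding $X$ yields the tails of $wu$. The nodes that are added to the forest of $w$ are this node, its descendants, and one ancestor for each emitted block.

*Proof.* We begin with two observations.

(O1) If a node of level $i$ with label $y$ spans a suffix of a word, then its last child is a cut and spans a suffix, too. So the tails $i-1,\dots,0$ are the marked symbols $\mathsf{last}(y),\mathsf{last}^2(y),\dots$ Hence, feeding $y'$ is allowed if $y'$ has level 0, or level $i$ and context $\mathsf{last}(y)$. This holds whenever $y'$ directly follows $y$ in some forest, and also if $y'=y$ is cyclic.

(O2) Feeding a symbol of level $j\ge1$ with context $x$ is allowed iff the last node of level $j-1$ is a cut, has label $x$, and spans a suffix. The "if" direction follows from (O1). Conversely, if feeding is allowed, then the last nodes of the levels $0,\dots,j-1$ are cuts. So each of them is the last child of the next one, and all of them span suffixes.

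We prove the equivalence by induction on the level $j$ of $X$. It is trivial for $j=0$. Let $X=\langle x;\,y_1\cdots y_k\rangle$.

Assume (i). By (O2), $w^{(j-1)}$ ends with a cut labeled $x$ that spans a suffix of $w$. As $X$ occurs in some forest, each of $x,y_1,\dots,y_{k-1}$ is directly followed by the next symbol of this list there. By (O1) and the induction hypothesis, reading $u$ extends level $j-1$ by nodes $y_1^{m_1}\cdots y_{k-1}^{m_{k-1}}y_k$ with $m_i\ge1$, which together span $u$. The runs of $x\,y_1^{m_1}\cdots y_{k-1}^{m_{k-1}}y_k$ have the same symbols as in any occurrence of $X$. By Lemma 19 (b), the only new cut is thus the last position. The resulting block is $X$, which proves (ii).

Assume (ii). The children of the node have labels $y_1^{m_1}\cdots y_{k-1}^{m_{k-1}}y_k$. If $m_i>1$, then $y_i$ follows itself and is therefore cyclic. So $u\in L(X)$ by the induction hypothesis. The node before the first child is a cut with label $x$ whose span ends where $w$ ends. By (O2), feeding is allowed.

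Finally, (ii) implies $(wu)^{(j)}=w^{(j)}X$. The new nodes below level $j$ are the descendants of the node, and the tails below level $j$ are given by (O1). From level $j$ on, Def. 8 computes the new cuts and blocks correctly by Lemma 19 (b). Here, we use that shortening a run to length two changes neither cuts nor blocks. ∎

If $w\in L(\alpha)$, then $w$ splits into *copies*: one word from $L(X)$ for each item $X$ (including new letters), and at least two for each item $X^{\ge2}$.

**Lemma 21 (Normal Sequences).**

(a) Every word belongs to $L(\alpha)$ for some normal $\alpha$.

(b) If $\alpha$ is normal and $w\in L(\alpha)$, then the forest of $w$ consists of one node for each copy, the descendants of these nodes, and one node for each emission.

*Proof.* After feeding $X$ twice in a row, further feeds of $X$ are allowed, emit nothing, and leave the tails unchanged. So (b) follows by applying Lemma 20 to the copies from left to right.

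For (a), select for each leaf of the forest its highest ancestor with a label in $C$, or the leaf itself if there is none. The spans of the selected nodes partition $w$. List their labels from left to right, and replace each maximal repetition of at least two equal symbols $X\in C$ by $X^{\ge2}$. Such an $X$ follows itself in the forest, so it is cyclic. The resulting sequence $\alpha$ satisfies Condition 3 of Def. 9. By Lemma 20, we have $w\in L(\alpha)$, and all feeds are allowed. The emitted blocks are labels of proper ancestors of selected nodes, so they are not in $C$. ∎

By (b), all parts of an emitted block are in $C\cup\mathsf{out}(\alpha)$. So PDCL keeps $C$ closed under parts, and all clauses needed in Def. 7 are available.

**Lemma 22 (Few Symbols).** Let a scheme of size $s$ cover $\Phi$. Let $G_j$ be the set of symbols in the words $\bar e^{(j)}$, where $e$ ranges over its nests, and let $h=\lfloor\log\ell\rfloor+\lfloor\log4s\rfloor+2$. Then for every trace $w$ and every $j$:

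(a) $|G_j|\le20s$.

(b) At most $4s$ positions of $w^{(j)}$ carry a symbol outside of $G_j$. For $j=0$, there are none.

(c) If $j\ge h$, then $G_j$ and $w^{(j)}$ are empty.

*Proof.* (a) Each base word is a letter or results from earlier base words by at most five concatenations. By Lemma 5, each concatenation contributes at most four new symbols of level $j$.

(b) Write $v\sim v'$ if $(uvz)^{(i)}$ and $(uv'z)^{(i)}$ contain the same symbols for all $u,z,i$. This is a congruence, and $v^k\sim v^6$ for $k\ge6$ by Lemma 6. By induction on nests, every $v\in L(e)$ satisfies $v\sim\bar e$. So $v^{(j)}$ only contains symbols from $G_j$.

The trace $w$ is a factor of a product $w'$ of at most $s$ such words. By Lemma 5, $w'^{(j)}$ has at most $4s$ positions with other symbols, and $w^{(j)}$ is a factor of $w'^{(j)}$. The claim for $j=0$ is immediate.

(c) Each level at least halves the length. So $G_j=\varnothing$ for $j>\lfloor\log\ell\rfloor$, and then $|w^{(j)}|\le4s$ by (b). After $\lfloor\log4s\rfloor+1$ further levels, nothing remains. ∎

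## C Missing Proofs

### C.1 Proof of Lemma 5

We show that for words $u,m,v$ over any ordered alphabet with $|m|\le4$, we have
$$\mathsf{blocks}(umv)=\mathsf{blocks}(u)\,m'\,\mathsf{blocks}(v)\quad\text{with } |m'|\le4.$$
Then the lemma follows by induction on $j$.

By Lemma 19 (b), the cuts of $umv$ are those of $u$, those of $v$, and additional cuts between them. The latter lie in $m$ or in the first two runs of $v$, and hence in at most six consecutive runs. By Lemma 19 (a), there are at most three of them. A block only depends on the factor from one of its cuts to the other. So the blocks of $u$ and $v$ are retained, and at most four blocks lie between them. ∎

### C.2 Proof of Lemma 6

Call a family $(w_k)_{k\ge6}$ *pumped* if all its members are equal, or if $w_k=u\,\pi_k\,z$, where $\pi_k$ is the prefix of length $kp-d$ of an infinite word $\pi$ with period $p\ge1$. Here, $u$, $z$, $\pi$, $p$, and $d\in\{0,\dots,4\}$ do not depend on $k$.

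The family $(uv^kz)_{k\ge 6}$ is pumped. As $kp-d\ge p$, all members of a pumped family contain the same symbols. So it suffices to prove that $\mathsf{blocks}$ maps pumped families to pumped families. This is trivial if all members are equal.

*Case 1: $\pi$ repeats a single symbol.* Then the words $w_k$ only differ in the length of one run, which is at least $kp-d\ge2$. Only the first position of this run can be a cut. Its other positions, of which there is at least one, lie in a single segment. Blocks do not record their number, so all words $\mathsf{blocks}(w_k)$ are equal.

*Case 2: $\pi$ contains two different symbols.* Extend $\pi=\pi[1]\pi[2]\cdots$ periodically to a two-sided infinite word $\tilde\pi$. Each run of its greatest symbol is followed by a cut. So $\tilde\pi$ has $p'\ge1$ cuts per period, and exactly $kp'$ cuts at the positions $1-d,\dots,kp-d$.

By Lemma 19 (b), these are the cuts of $\pi_k$, together with the cuts from position $1-d$ up to the start of the second run of $\pi$. This start is at most $p\le kp-d$. So the number $f$ of these extra cuts does not depend on $k$. They lie in at most $d+2\le6$ consecutive runs, which gives $f\le3$.

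Thus, $\pi_k$ has $kp'-f\ge3$ cuts. Hence, $\mathsf{blocks}(\pi_k)$ is the prefix of length $kp'-(f+1)$ of $\mathsf{blocks}(\pi)$, which has period $p'$.

The cuts of $\pi_k$ are consecutive cuts of $w_k$. The prefix of $w_k$ up to the first of them does not depend on $k$. By periodicity, neither does the suffix that starts at the last of them. By Lemma 19 (b), we get $\mathsf{blocks}(w_k)=u'\,\mathsf{blocks}(\pi_k)\,z'$ for fixed words $u'$ and $z'$. As $f+1\le4$, this family is pumped. ∎

### C.3 Proof of Thm. 12

The clause of an item denotes the same relation as its language. So items only lead to reachable states, and the answer $\mathsf{unsat}$ is correct.

Suppose that PDCL returns $\mathsf{sat}$ in round $n$, and let $w$ be a trace. By Lemma 21 (a), we have $w\in L(\alpha)$ for a normal $\alpha$. All prefixes of $\alpha$ are normal and feasible, so $|\alpha|<n$. Hence, the reachable states are exactly those reachable with fewer than $n$ items. By Step 1, none of them is an error state.

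If $\Phi$ is unsatisfiable, then PDCL thus never returns $\mathsf{sat}$. Every letter is an item, so a counterexample of length $m$ is found by round $m+1$. ∎

### C.4 Proof of Thm. 13

Let $G_j$ and $h$ be as in Lemma 22, and let $G=\bigcup_jG_j$. Then $|G|\le20sh$.

*Claim 1: For every trace $w$, each segment of $w^{(j)}$ has at most $48s$ runs.* Let $r_1,\dots,r_k$ be the symbols of its runs. Only the last position of the segment can be a cut. So there is no $i$ with $1<i<k-1$ and $r_{i-1}<r_i>r_{i+1}$. Hence, $r_1,\dots,r_{k-1}$ first decreases and then increases strictly. It contains its minimum once and every other symbol at most twice. By Lemma 22, $w^{(j)}$ has at most $24s$ different symbols, so $k\le48s$.

*Claim 2: If $\alpha$ is feasible and normal with $\mathsf{out}(\alpha)\cap G=\varnothing$, then $|\alpha|\le288s^2h$.* Let $w\in L(\alpha)$ be a trace. All its letters are in $G_0$, so $\alpha$ has no new letters. Consider the forest of $w$ as described by Lemma 21 (b), and identify copies with their nodes. Call a segment *used* if it contains a copy.

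If the nodes of a used segment have a parent, then this parent is neither a copy nor a descendant of a copy. So it was emitted, and its label is not in $G$. By Lemma 22 (b), each level has at most $4s+2$ used segments.

All nodes of a segment have the same parent or none. So no node of a used segment is a proper descendant of a copy. By Condition 2 of Def. 9, those with a label in $C$ are therefore copies. By Condition 3, adjacent copies with the same label belong to the same item. Thus, each run of a used segment contains copies of at most one item. With Claim 1 and Lemma 22 (c), we get
$$|\alpha|\le h\cdot(4s+2)\cdot48s\le288s^2h.$$

Now consider a round $n>288s^2h$ in which PDCL does not stop. By Claim 2, $\mathsf{out}(\alpha)$ contains an element of $G$. By normality, this element is not yet in $C$. Hence, there are at most
$$288s^2h+20sh+1$$
rounds, where $h=O(\log(s\ell))\subseteq O(s)$.

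Round $n$ makes two SMT calls and learns at most $3n$ symbols, with $O(n)$ parts in total. Summing over all rounds gives the remaining bounds. ∎

### C.5 Proof of Cor. 14

(a) Replace each cycle with label $v$ by two paths with label $v$. Connect the end of the first path to the start of the second one by edges labeled $\varepsilon,v,\dots,v^5,v^{\ge6}$. Transitions into the cycle enter the first path, and transitions out of the cycle leave from both paths. This yields a covering scheme with $s=O(t)$ and $\ell\le6t$.

(b) By [13], such a word is generated by a run-length grammar of size $O(\delta\log m)$, i.e., by an acyclic grammar with concatenations and rules $A\to B^k$. Replace $B^k$ by $B^{\ge6}$ if $k\ge6$, and by concatenations otherwise. This yields a covering scheme with $s=O(\delta\log m)$ and $\ell\le m$. We may assume $\delta\le m$.

In both cases, the claim follows from Thm. 13. ∎

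### C.6 Proof of Thm. 16

**(a)** Compute the forest of $w$, let $C$ be the set of its labels, and take the sequence $\alpha$ from Lemma 21 (a). Then $\mathsf{out}(\alpha)=\varnothing$. A nest of size $s$ that contains $w$ gives a scheme of size $s+1$ that covers $\Phi_w$. By Lemma 22 and Claim 1 above, $C$ has $O(s^2)$ symbols with $O(s)$ parts each. By Claim 2, $|\alpha|=O(s^3)$. So Def. 7 describes $L(\alpha)$ by a plus-nest of size $O(s^3)$.

**(b)** We use the following result of Feige and Kilian [8]. For every $\epsilon>0$, it is NP-hard under randomized reductions to distinguish $n$-vertex graphs with chromatic number at most $n^\epsilon$ from those whose independent sets have size at most $n^\epsilon$. We take $\epsilon=1/3$ and may assume that $n$ is large and that the graph has an edge.

Suppose that a polynomial-time algorithm always outputs a plus-nest of size at most $P(\mathit{opt})$, for an increasing polynomial $P$.

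*Construction.* Given a graph $(V,E)$ with $|V|=n$, let $q=\lfloor n^{1/3}\rfloor$ and $m=q+1$. We use one *gadget* for each pair in $\{1,\dots,4m\}\times E$, in lexicographic order. The gadgets with first component $r$ form *group* $r$. Each gadget has five private letters $\triangleleft,a,b,c,\triangleright$.

The word $x_0$ consists of $\triangleleft abc\,\triangleright$ for every gadget. For $v\in V$, the word $x_v$ differs from $x_0$ in the gadgets of the edges at $v$. There, it has $\triangleleft ababc\,\triangleright$ if $v$ is the first endpoint of the edge, and $\triangleleft abcbc\,\triangleright$ if it is the second one. For independent uniform vertices $v_1,\dots,v_T$, let
$$w_i=x_0^q\;x_{v_1}x_0^q\cdots x_{v_i}x_0^q\qquad\text{and}\qquad w=w_T.$$
We choose $T$ below.

*Colorable graphs.* Let $V_1,\dots,V_q$ be the color classes. Obtain $A_i$ from $x_0$ by using $(ab)^+c$ in the gadgets whose first endpoint is in $V_i$, and $a(bc)^+$ in those whose second endpoint is in $V_i$. This is well defined, as $V_i$ is independent. The language of $A_i$ contains $x_0$ and all $x_v$ with $v\in V_i$. The padding $x_0^q$ suffices to move cyclically from any color to any other. Hence, $(A_1^+\cdots A_q^+)^+$ contains $w$. Its size is bounded by some $t_0=O(qm|E|)$, independently of $T$.

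*Graphs with small independent sets.* Fix a plus-nest $e$. We show $\Pr[w\in L(e)]\le2^{-T}$. We may assume that $L(e)$ contains at least one possible value of $w$.

Let $B$ be the word that results from running every loop of $e$ once. The occurrences of loops are intervals of $B$, and any two of them are nested or disjoint. A *walk* is a sequence of positions of $B$ where each step moves one position to the right, or from the last position of a loop to its first position. Every word of $L(e)$ is spelled by a walk from the first to the last position of $B$.

Such a walk takes every step to the right at least once. So every factor of length two of $B$ occurs in a possible value of $w$, and $B$ has the same first and last letter as $w$. Thus, $B$ is a sequence of *laps*, numbered from 1, each of which contains one factor $\triangleleft u\,\triangleright$ with $u\in\{a,b,c\}^+$ for each gadget in order. A walk that spells a prefix of $w$ increases its lap number only when a new $x_0$ or $x_v$ begins, and then by at most one.

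Say that $v$ *fits* $(r,\lambda)$ if group $r$ of $x_v$ is spelled by a walk within lap $\lambda$. The vertices that fit $(r,\lambda)$ are independent. Otherwise, one factor $\triangleleft u\,\triangleright$ is traversed by walks that spell $\triangleleft ababc\,\triangleright$ and $\triangleleft abcbc\,\triangleright$. Its factors of length two occur in both words, so $u=abc$. The first walk then shows that $ab$ is a loop, and the second one shows that $bc$ is a loop. These intervals are neither nested nor disjoint, a contradiction.

Let $\rho_i$ be the greatest lap in which a walk from the first position that spells $w_i$ can end, or $-\infty$ if there is no such walk. Then $\rho_0\le q$ and $\rho_i\le\rho_{i-1}+m$. Call $i$ *lucky* if $\rho_i$ is finite and $\rho_i\ge\rho_{i-1}-m$.

For lucky $i$, consider a walk that attains $\rho_i$. While spelling $x_{v_i}x_0^q$, it goes up at most $m$ laps in total. So it goes down at most $2m$ times, and it stays within the $3m+1$ laps from $\rho_{i-1}-2m$ to $\rho_{i-1}+m$. Hence, for at least $2m$ of the $4m$ groups $r$, the vertex $v_i$ fits $(r,\lambda)$ for one of these laps $\lambda$. The number of vertices with this property is at most
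$$\frac{4m\,(3m+1)\,n^{1/3}}{2m}\le8m\,n^{1/3}\le\frac n{16}.$$
These vertices are determined by $e$ and $v_1,\dots,v_{i-1}$. So given the earlier choices, $i$ is lucky with probability at most $1/16$.

If $w\in L(e)$ and $k$ indices are lucky, then $1\le\rho_T\le q+km-(T-k)m$. As $q<m$, this implies $k\ge T/2$. The probability of this event is at most $2^T\cdot16^{-T/2}=2^{-T}$.

*The reduction.* Let $t=P(t_0)$, and let $\sigma$ be the size of the alphabet. There are at most $(\sigma+t^2+t+1)^t$ plus-nests of size at most $t$. Choose $T=\lceil t\log(\sigma+t^2+t+1)\rceil+2$, which is polynomial in $n$. Run the algorithm on $w$, and accept iff its output has size at most $t$. Colorable graphs are always accepted. By the union bound, graphs with small independent sets are accepted with probability at most $1/4$. Hence, $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

### C.7 Proof of Thm. 17

*Correctness and number of rounds.* A block is now $\langle v_c;\,v_{c+1}\cdots v_{c'}\rangle$, and its word is the concatenation of the words of its children. It still only depends on the factor between its cuts. So Lemmas 5 and 19 hold unchanged. Lemma 20 holds with the exponents $m_i$ prescribed by $X$. Lemma 21 holds with the item $X^N$ for $N$ copies.

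Lemma 6 holds for $u=z=\varepsilon$. In Case 1 of its proof, all words $\mathsf{blocks}(w_k)$ are then empty, and in Case 2 we have $u'=z'=\varepsilon$. This suffices for Lemma 22, since in a flat scheme, the language of a nest is either $\{\bar e\}$ or $\{v^k\mid k\ge6\}$ with $\bar e=v^6$.

Thus, Thm. 12 and both claims from App. C.4 carry over. Every element of $G$ occurs in the forest of a base word, and so do its parts. It is therefore small as soon as $2^n\ge6^s$, and in particular for $n>288s^2h$. Hence, there are again $O(s^3)$ rounds.

*The learned clauses.* A word $u$ over $\Sigma$ denotes a translation by a vector $\vec d_u$. Its guard has the form $\bigwedge_{\vec r}\vec r\cdot\vec X\ge\beta_{u,\vec r}$, where $\vec r$ ranges over the rows of the matrices in $\Phi$ and $\beta_{u,\vec r}\in\mathbb Z\cup\{-\infty\}$. We have
$$\vec d_{uv}=\vec d_u+\vec d_v\qquad\text{and}\qquad\beta_{uv,\vec r}=\max(\beta_{u,\vec r},\;\beta_{v,\vec r}-\vec r\cdot\vec d_u).$$
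By convexity, $u^N$ is enabled at $\vec X$ iff the guard of $u$ holds at $\vec X$ and at $\vec X+(N-1)\vec d_u$. It leads to $\vec X+N\vec d_u$. These conditions are linear in $\vec X$ and $N$. For small symbols, all numbers have $O(n+|\Phi|)$ bits, and they can be computed from those of the parts in polynomial time.

*Encoding normality.* Let $N_1,\dots,N_n$ be the exponents of the items. After the first feed of an item, its remaining feeds only lengthen one run, so they can be performed at once. Thus, an item contributes to at most two runs of segments. As the children of each block form at least two runs, there are still at most $2n$ emissions.

Stop the evaluation at the first violation of normality, and consider a run among the children of an emitted block. If its symbol is in $C$, then it stems from a single item, as in Claim 2. So its length is $1$, $N_i-1$, or $N_i$. Otherwise, it consists of emitted blocks or new letters, and its length is at most $2n$.

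To test and order blocks, the evaluation thus only needs comparisons between the terms $N_i$ and $N_i-1$, the numbers $1,\dots,2n$, and the run lengths stored in $C$. We introduce a propositional variable for each of these polynomially many comparisons. Then normality is a polynomial-time predicate of these variables and the selected symbols, so it has a circuit of polynomial size.

Hence, all SMT calls concern existential Presburger formulas of size polynomial in $s+|\Phi|$. Their satisfiability is in NP, and models of polynomial size can be computed with an NP oracle. The formula for "reachable with fewer than $n$ items" has the same form. By Thm. 12, it defines the least model when the procedure returns $\mathsf{sat}$. ∎
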